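# Advantage Learning Is the Only Gap Penalty That Preserves Optimality under Signed Interpolation or Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap-increasing operators subtract from the Bellman backup a penalty on the current action gap. Advantage Learning (AL) uses a linear penalty, and later methods clip or saturate it. In a tabular MDP, every penalty between zero and that of AL preserves optimality. We show that only the linear ones do so robustly. For synchronous iteration with a penalty that is a fixed function of the gap within these bounds, three properties are equivalent: the penalty is linear; it preserves optimality under every linear interpolation of next-state values that keeps the Bellman backup a max-norm contraction and represents $V^*$ exactly; and it preserves optimality in self-play on every discounted turn-based zero-sum game. Each nonlinear penalty cycles on some instance with discount near one, even if the negative interpolation weights must be arbitrarily small. The result follows from a complete criterion for two players with different penalties: they converge in all such games exactly when a line through the origin separates the two penalties. We also give an attracting cycle of clipped AL on eight states, and extend the characterization to continuous soft operators with two actions.

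## 1 Introduction

Many value-based reinforcement learning (RL) algorithms deliberately lower the values of non-greedy actions. Advantage Learning (Baird 1999; Bellemare et al. 2016) subtracts a fixed fraction of the *action gap* from the Bellman target, and Munchausen RL (Vieillard, Pietquin, and Geist 2020) does the same with a soft gap. Zhang, Gan, and Tan (2022) observed that this term can hold down a truly optimal action, and proposed clipped AL, which drops the term once the gap is large. The correctness of their operator rests on a theorem of Bellemare et al. (2016): in a tabular Markov decision process (MDP), any penalty between zero and that of AL still leads to the optimal value function.

That theorem suggests that the shape of the penalty can be chosen freely, and its authors asked which of the many valid operators should be preferred. However, these operators are meant for use with approximation, and the theorem uses more than contraction. It needs the backup to be monotone. Monotonicity fails as soon as an interpolation has a negative weight, or a next state belongs to an opponent, although value iteration may still converge geometrically. A robust gap-increasing operator should keep working in these cases.

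We determine which operators do, for synchronous iteration with penalties that are fixed functions of the gap and satisfy the bounds of Bellemare et al. The answer is that *only linear penalties do*. AL converges for every contractive linear backup of the state values. Every nonlinear penalty, continuous or not, has an orbit of period three with suboptimal greedy actions in some interpolated MDP. This MDP can be chosen so that value iteration converges to the true $V^*$, the weights sum to one, and their negative part is as small as we like, provided the discount may be close to one. The same characterization holds for self-play in turn-based zero-sum games.

Both statements come from a more general criterion. Two players with different penalties converge in every turn-based game if and only if a line through the origin separates the graphs of the penalties. The theorem of Bellemare et al. is the case of a horizontal line. The criterion also shows how to clip safely in games: the players must stay on opposite sides of a common line. The threshold of clipped AL depends on the state value as well as on the gap, so we treat that operator separately, with an explicit ring-walk example in which its cycle is attracting.

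## 2 Related Work

The analysis of linear penalties relies on the fact that they implicitly sum past value functions. This idea appears in dynamic policy programming (Azar, Gómez, and Kappen 2012). Kozuno, Uchibe, and Doya (2017; 2019) used it to bound the loss of AL and of its soft versions, and Kozuno et al. (2022) used it to obtain nearly minimax sample complexity. Our Theorem 1 and the converse part of Theorem 5 are this argument in a signed setting, and we claim no novelty for them. Kash, Sullins, and Hofmann (2020) use a related averaging argument for local no-regret learners.

Other work changes the penalty. Lu, Squillante, and Wu (2019) randomize its coefficient, Zhang, Gan, and Tan (2022) switch it off for large gaps, and Munchausen DQN saturates it. Iwaki (2025) studies general bounding functions and proves that the values of the saturated Munchausen update converge in MDPs. These are sufficient conditions for monotone backups. Bellemare et al. (2016) also give examples of failure outside their bounds. To our knowledge, no earlier result singles out the linear penalty from the others inside them.

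Our interpolation setting is value iteration with representative states (Tsitsiklis and Van Roy 1996), which extends nonnegative averaging schemes (Gordon 1995). In zero-sum games, simultaneous policy iteration is known to cycle (van der Wal 1978; Condon 1993), although value iteration converges (Shapley 1953). Those counterexamples concern particular algorithms. We prescribe a cycle first and then build an instance around it, a strategy that Goujaud, Taylor, and Dieuleveut (2023) used for the heavy-ball method.

## 3 Preliminaries

All state and action sets are finite, and the available actions may depend on the state. For a table $Q$ we write $V(s)=\max_a Q(s,a)$. A function of $s$ is also read as a function of $(s,a)$. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum.

### Bellman Operator

We consider backups of the form
$$\mathcal TQ=r+KV,\qquad \|K\|_\infty<1,\tag{1}$$
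where $K$ is a real matrix with rows indexed by state-action pairs and columns by states. The operator $\mathcal T$ is a contraction. Let $Q^*$ be its fixed point, $V^*$ the corresponding value, and $G^*=V^*-Q^*$. An action is *optimal* if $G^*(s,a)=0$. A tabular MDP with transition matrix $P$ and discount $\gamma\in(0,1)$ has $K=\gamma P$. We study two further cases.

**Interpolated MDPs.** The table is stored on a set $\mathcal Z$ of representative states. The value of any state $s$ is estimated by $\sum_{z\in\mathcal Z}\Gamma(s,z)V(z)$, where each representative state puts all its weight on itself. Thus $K=\gamma P\Gamma$. The interpolation is *stable* if $\gamma\|\Gamma\|_\infty<1$. It is *exact* if it reproduces the optimal value function of the MDP from its values on $\mathcal Z$. Under both conditions, the fixed point of (1) is the true optimal $Q$-function on $\mathcal Z$. The *negative mass* of $\Gamma$ is $\max_s\sum_z\max\{-\Gamma(s,z),0\}$.

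**Turn-based zero-sum games.** Each state belongs to Player 1, with $\sigma(s)=1$, or to Player 2, with $\sigma(s)=-1$. Rewards and values are measured from the viewpoint of the player who moves. Thus
$$K(s,a;s')=\gamma\,\sigma(s)\sigma(s')P(s'|s,a),$$
and $\sigma V^*$ is the minimax value for Player 1. Below, "game" always means a game of this kind.

### Advantage Learning

**Definition 1 (admissible penalty).** A function $\varphi:[0,\infty)\to\mathbb R$ is admissible if there is an $\alpha<1$ with $0\le\varphi(g)\le\alpha g$ for all $g$. Its operator is
$$\mathcal T_\varphi Q=\mathcal TQ-\varphi(V-Q).$$

No continuity or monotonicity is required. AL is the linear case $\varphi(g)=\alpha g$ with $\alpha\in[0,1)$, which includes the Bellman operator. Nonlinear examples are $\alpha g\,\mathbb I[g\le\theta]$, $\alpha\min\{g,\theta\}$ and $\alpha\tanh g$. The operator of Zhang, Gan, and Tan (2022) uses a ratio threshold $c\in(0,1)$ and a lower bound $Q_l$:
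$$\mathcal T_{\rm clipAL}Q=\mathcal TQ-\alpha(V-Q)\,\mathbb I\big[Q-Q_l\ge c(V-Q_l)\big].$$

**Definition 2 (optimality-preserving; Bellemare et al. 2016).** An operator is optimality-preserving on an instance if, from every $Q_0$, its iterates satisfy $V_k\to V^*$, and $\limsup_kQ_k(s,a)<V^*(s)$ for every suboptimal action.

For a nonnegative penalty we have $Q_{k+1}\le\mathcal TQ_k$. So $V_k\to V^*$ already implies the second requirement, as well as the *gap-increasing* property $\liminf_k(V_k-Q_k)\ge G^*$.

Theorem 1 of Bellemare et al. (2016) states that in a tabular MDP, every operator $\mathcal T'$ with $\mathcal TQ-\alpha(V-Q)\le\mathcal T'Q\le\mathcal TQ$ for a fixed $\alpha<1$ has both properties. It also covers interpolations whose weights are nonnegative and sum to one, since $P\Gamma$ is then a transition matrix.

## 4 Performance Loss of AL and Clipped AL

We first record that the linear penalty needs only contraction (proof in Appendix A.1).

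**Theorem 1.** *Let $\kappa=\|K\|_\infty<1$ and $M=\max_{s,a}|Q_0(s,a)-V^*(s)|$. The iterates of AL with $\alpha\in[0,1)$ satisfy*
$$\|V_k-V^*\|_\infty\le2M\sum_{j=0}^k\alpha^j\kappa^{k-j}.$$

Clipped AL chooses, entry by entry, between AL and the Bellman operator. Both converge on every instance of (1). The next example shows that switching between them need not.

**8-State Ring-Walk.** The states $0,\dots,7$ form a ring. Player 1 owns states 0–3 and Player 2 owns states 4–7. The discount is $\gamma=1-\varepsilon$. At every state the mover may *walk*, which advances one step and has reward zero. Four states also allow a *jump*:

- At states 0 and 4, it has reward $-8\varepsilon$ and advances three steps.
- At states 1 and 5, it has reward $-14\varepsilon$. It advances three steps with probability $p$ and one step otherwise, where
$$p=\frac{(1+\alpha+\alpha^2)(15-\alpha)}{2\alpha(1-\alpha)}\,\varepsilon.$$

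Since walking is free and jumping is costly, $V^*=0$ and every jump is suboptimal. Clipped AL can nevertheless keep jumping forever (proof in Appendix A.2).

**Theorem 2.** *Fix $\alpha,c\in(0,1)$ and $-\frac{1+c}{1-c}<Q_l<-1$. For all sufficiently small $\varepsilon$, clipped AL on the ring-walk has a locally exponentially stable orbit of period three. Every table entry on the orbit is $\pm1+O(\varepsilon)$ and exceeds $Q_l$. Once per period, the greedy policy of Player 1 loses at least $7/4$ from state 1 against an opponent who always walks.*

The loss is one eighth of $\|r\|_\infty/(1-\gamma)=14$, however small $\alpha$ is. Because the orbit is stable, the failure occurs from an open set of initial tables. Rescaling the rewards gives an example for any prescribed $Q_l<0$.

## 5 Robust Gap Increasing

The ring-walk leaves open whether a smoother or milder nonlinearity would work. This section classifies all admissible penalties, first for two players and then for a single learner.

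### Balance between the Two Players

Let Player $i$ apply an admissible penalty $\varphi_i$ at the states that player owns. We call the pair *separated* if, possibly after exchanging the players, there is a $\beta$ with
$$\varphi_2(g)\le\beta g\le\varphi_1(g)\qquad\text{for all }g\ge0.$$
This condition decides convergence (proof in Appendix A.3).

**Theorem 3.** *An admissible pair is optimality-preserving in every game if and only if it is separated. More precisely:*

*(a) Let $0\le\beta\le\alpha<1$ with $\alpha>0$. In a game, let $Q_{k+1}=\mathcal TQ_k-b_k$ and $g_k=V_k-Q_k$, where the penalties $b_k$ are arbitrary subject to*
$$\beta g_k\le b_k\le\alpha g_k\ \text{ for Player 1},\qquad 0\le b_k\le\beta g_k\ \text{ for Player 2}.$$
*Then, with $M$ as in Theorem 1 and $C$ depending only on $\alpha$ and $\gamma$,*
$$\|V_k-V^*\|_\infty\le C\,\big(M+\|G^*\|_\infty\big)\,(\alpha+\gamma-\alpha\gamma)^k.$$

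*(b) Suppose the pair is not separated, and let $\nu\in(0,1]$. For every $\gamma$ sufficiently close to one, some game has an orbit of period three with nonconstant values. The game has at most two actions per state, and every move passes the turn with probability exactly $\nu$.*

With $\beta=0$ and no states for Player 2, part (a) recovers the theorem of Bellemare et al. With $\nu=1$, part (b) gives games in which the players strictly alternate.

The idea behind (b) is geometric. A value sequence of period three and mean zero is a point in a plane, and a contractive linear backup pulls such points toward the origin. If the pair is not separated, then in every direction one of the two penalties can push outward by a fixed amount. We place states on a large circle, where this push makes up for the contraction.

Part (a) allows penalties that depend on anything, including the ratio threshold. It therefore gives a convergent form of clipping.

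**Corollary 1.** *Fix $0\le\beta\le\alpha<1$ and any clipping test. Let Player 1 use the AL coefficient $\alpha$ on unclipped entries and $\beta$ on clipped ones. Let Player 2 use $\beta$ on unclipped entries and $0$ on clipped ones. The resulting operator is optimality-preserving and gap-increasing in every game.*

In particular, clipped AL converges against the Bellman operator ($\beta=0$), and against AL with the same coefficient ($\beta=\alpha$). By Theorem 2, it need not converge against itself.

### Uniqueness of Advantage Learning

A penalty is separated from itself only if it is linear. Moreover, a game in which the turn rarely passes has the same backup as an MDP whose interpolation weights are almost nonnegative. These two observations give our main result (proof in Appendix A.4).

**Theorem 4.** *For an admissible penalty $\varphi$, the following are equivalent.*

1. *There is an $\alpha\in[0,1)$ with $\varphi(g)=\alpha g$ for all $g$.*
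2. *$\mathcal T_\varphi$ is optimality-preserving for every backup of the form (1).*
3. *$\mathcal T_\varphi$ is optimality-preserving in every game.*
4. *For some $\nu_0>0$, $\mathcal T_\varphi$ is optimality-preserving in every MDP with a stable and exact interpolation whose weights sum to one and have negative mass at most $\nu_0$.*

*If $\varphi$ is nonlinear, the counterexamples to 3 and 4 can be chosen so that the iterates from $Q_0=0$ have period three from $k=1$ on. At least once per period, there is then a state at which every greedy action is suboptimal.*

With $\nu_0=0$, every admissible penalty has property 4. With any positive tolerance, only AL does. The failure is not due to misspecification or to an unstable approximator, since both value iteration and AL converge to the true $V^*$ on the same instances.

### Extension to Soft Operators

The same method applies when the maximum is replaced by another value map and the penalty may depend on the whole row. Consider games with at most two actions per state. A *local rule* consists of maps $v:\mathbb R^2\to\mathbb R$ and $\Phi:\mathbb R^2\to\mathbb R^2$ with $v(q+t\mathbf 1)=v(q)+t$ and $\Phi(q+t\mathbf 1)=\Phi(q)$ for all real $t$. At a state with two actions, it sets
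$$V_k(s)=v(Q_k(s,\cdot)),\qquad Q_{k+1}(s,\cdot)=(r+KV_k)(s,\cdot)-\Phi(Q_k(s,\cdot)).$$
States with one action use the plain backup. We obtain the following (proof in Appendix A.5).

**Theorem 5.** *Let both players use the same continuous local rule, with $v$ not affine. If $V_k$ converges from every initial table in every such game, then $v$ is nondecreasing and*
$$\Phi(q)=\alpha\,\big(v(q)\mathbf 1-q\big)+b$$
*for some $\alpha\in\mathbb R$ and $b\in\mathbb R^2$. Conversely, $V_k$ converges for every rule of this form with $v$ nondecreasing and $|\alpha|<1$.*

When $v$ is a log-sum-exp and $b=0$, this form is the unclipped Munchausen update. The coordinates of $v(q)\mathbf 1-q$ have an unbounded difference, so no bounded nonconstant $\Phi$ has the required form. Hence the log-policy clipping in Munchausen DQN destroys convergence in some game, for every positive temperature and coefficient and every clipping level $l_0<0$.

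## 6 Conclusion

In tabular MDPs, correctness does not distinguish among admissible gap penalties. Once negative interpolation weights of any positive size are allowed, or the learner plays against itself, correctness on all instances selects the linear penalty. With two players, clipping remains safe when they stay on opposite sides of a common line.

These results concern synchronous iteration, and the counterexamples use discounts near one. We proved that the cycle is attracting only for clipped AL. Penalties that use the transition model or next-state gaps, such as the consistent Bellman operator and persistent AL, are outside the classification. It would be interesting to find the critical discount of a given penalty, and the corresponding criterion for sample-based updates with vanishing step sizes.

## Appendix A. Theorem Proofs

### A.1 Proof of Theorem 1

Consider any sequence $Q_{k+1}=\mathcal TQ_k-b_k$, and put $e_k=V_k-V^*$ and $g_k=V_k-Q_k$. For $t\in[0,1)$, with $0^0=1$ and empty sums equal to zero, define
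$$w_k^t=\sum_{j=0}^kt^{k-j}e_j,\qquad F_k^t=\sum_{j=0}^{k-1}t^{k-1-j}(b_j-tg_j),\qquad A_k^t=\sum_{j=0}^{k-1}t^j.$$

**Lemma 1.** *For every $k\ge0$ and every $(s,a)$,*
$$w_k^t(s)=\big[Kw_{k-1}^t+g_k-F_k^t-A_k^tG^*+t^k(Q_0-V^*)\big](s,a).\tag{2}$$

*Proof.* We have $e_0=g_0+Q_0-V^*$. For $j\ge1$, the identity $Q_j=Q^*+Ke_{j-1}-b_{j-1}$ gives
$$e_j=Ke_{j-1}+g_j-b_{j-1}-G^*.\tag{3}$$
Multiply by $t^{k-j}$ and sum over $0\le j\le k$. ∎

For AL, $F_k^\alpha=0$. Evaluating (2) at a greedy action gives $w_k^\alpha(s)\le\kappa\|w_{k-1}^\alpha\|_\infty+\alpha^kM$. Evaluating it at an optimal action gives $w_k^\alpha(s)\ge-\kappa\|w_{k-1}^\alpha\|_\infty-\alpha^kM$. Hence $\|w_k^\alpha\|_\infty\le M\sum_{j\le k}\alpha^j\kappa^{k-j}$. The theorem follows from $e_k=w_k^\alpha-\alpha w_{k-1}^\alpha$. ∎

### A.2 Proof of Theorem 2

Constants in $O(\cdot)$ depend only on $\alpha$. We impose the following schedule, and the same one at states 4 and 5.

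| $k\bmod3$ | greedy at 0 | other entry at 0 | greedy at 1 | other entry at 1 |
|---|---|---|---|---|
| 0 | walk | clipped | jump | unclipped |
| 1 | jump | clipped | jump | unclipped |
| 2 | walk | unclipped | walk | unclipped |

Reading $V_k$ and the indicators from this table turns the iteration into a periodic affine system. We show that this system has an exponentially stable periodic orbit, and then that the orbit obeys the schedule with strict inequalities.

**Stability.** Let $m_k=V_k(0)$, $m_k'=V_k(4)$ and $z_k=Q_k(1,\text{jump})-Q_k(1,\text{walk})$. After the first few iterations, $V_k(3)=-\gamma m'_{k-1}$ and $V_k(2)=-\gamma^2m'_{k-2}$. Therefore
$$z_k=d_k+\alpha z_{k-1},\qquad d_k=p(\gamma^3m'_{k-3}-\gamma m'_{k-1})-14\varepsilon.\tag{4}$$
The quantity $V_k(1)+\gamma^3m'_{k-3}$ equals $z_k$, $d_k$ and $-\alpha z_{k-1}$ for $k\equiv0,1,2$ respectively. At state 0 the scheduled greedy entry never carries a penalty, so
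$$m_k=\begin{cases}-\gamma^4m'_{k-4}-\gamma\alpha z_{k-2},&k\equiv0,\\ -\gamma^2m'_{k-2}-8\varepsilon,&k\equiv1,\\ -(1-p)\gamma^4m'_{k-4}-p\gamma^2m'_{k-2}-14\gamma\varepsilon,&k\equiv2.\end{cases}\tag{5}$$
The same equations hold with the players exchanged.

Put $Z=5p/(1-\alpha)$, which is at most one for small $\varepsilon$. For both players, give $z_k$ the weight $Z$. Give $m_k$ the weight $1+Z$ if $k\equiv0$, and the weight 1 otherwise. Suppose that all earlier variables in the homogeneous system are bounded in absolute value by their weights. Then $|z_k|\le4p+\alpha Z<Z$, and the three cases of (5) are bounded by
$$\gamma^4+Z<1+Z,\qquad\gamma^2<1,\qquad\gamma^2(1+pZ)<1.$$
The last inequality holds for small $\varepsilon$ because $pZ=O(\varepsilon^2)$. The delays are bounded, so the homogeneous system decays exponentially.

In each phase, every table entry is an affine function of the last few values of these variables. The affine system thus has a unique orbit of period three, and it is exponentially stable. By uniqueness, the orbit is invariant under $s\mapsto s+4$.

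**The orbit.** Now let subscripts denote phases on the orbit. Equation (5) becomes
$$m_0=-\gamma^4m_2-\gamma\alpha z_1,\qquad m_1=-\gamma^2m_2-8\varepsilon,\qquad m_2=-\gamma^4m_1+\gamma d_1.$$
Let $N=1+\max_j|m_j|$. By (4), $d_j$ and $z_j$ are $O(\varepsilon N)$. So $m_0$ and $m_1$ both equal $-m_2+O(\varepsilon N)$. It follows that $N=O(1+|m_2|)$ and $d_1=-14\varepsilon+O(\varepsilon^2N)$. Then
$$(1-\gamma^6)m_2=8\gamma^4\varepsilon+\gamma d_1=-6\varepsilon+O(\varepsilon^2N),$$
which gives $(m_0,m_1,m_2)=(1,1,-1)+O(\varepsilon)$. Consequently
$$(d_0,d_1,d_2)=(2p-14\varepsilon,\ -14\varepsilon,\ -2p-14\varepsilon)+O(\varepsilon^2).$$
By the choice of $p$,
$$z_1=\frac{d_1+\alpha d_0+\alpha^2d_2}{1-\alpha^3}=\varepsilon+O(\varepsilon^2)>0.$$
Also $z_0=(z_1-d_1)/\alpha>0$ and $z_2=d_2+\alpha z_1<0$. This confirms the greedy actions at state 1.

At state 0, in phases 0 and 1, the scheduled entry is $1+O(\varepsilon)$ and the other is $-1+O(\varepsilon)$. The latter is clipped, because $-1-Q_l<c(1-Q_l)$ by assumption. In phase 2, walking beats jumping by
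$$m_2+\gamma^2m_0+8\varepsilon=(1-\gamma^6)m_2+8\varepsilon-\gamma^3\alpha z_1=(2-\alpha)\varepsilon+O(\varepsilon^2)>0.$$
Every entry marked unclipped has gap $O(\varepsilon)$, whereas the threshold $(1-c)(V-Q_l)$ is at least $(1-c)(-1-Q_l)-O(\varepsilon)$. So the whole schedule holds strictly, and clipped AL coincides with the affine system near the orbit.

**The loss.** In phase 0, Player 1 jumps at state 1. Against an opponent who always walks, play returns to state 1 within eight steps each time, and the opponent pays nothing. The loss is at least $14\varepsilon/(1-\gamma^8)\ge7/4$. ∎

### A.3 Proof of Theorem 3

#### Part (a)

Put $\rho=\alpha+\gamma-\alpha\gamma$, and let $\lambda$ be the midpoint of the interval $(\max\{\alpha,\gamma\},\rho)$. Here $O(\lambda^k)$ denotes a bound $C(M+\|G^*\|_\infty)\lambda^k$ with $C$ depending only on $\alpha$ and $\gamma$, and likewise for $O(\rho^k)$. Let $x_k=\sigma e_k$ and $u_k^t=\sigma w_k^t$. Multiplying (2) by $\sigma(s)$ gives, for every action,
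$$u_k^t=\gamma Pu_{k-1}^t+\sigma\big[g_k-F_k^t-A_k^tG^*+t^k(Q_0-V^*)\big].\tag{6}$$
By hypothesis, $F_k^\alpha\le0\le F_k^\beta$ at the states of Player 1, and $F_k^\beta\le0$ at those of Player 2.

**Step 1: an upper bound.** Take $t=\beta$ in (6). Use a greedy action at the states of Player 1 and an optimal action at those of Player 2. In both cases $u_k^\beta(s)\le\gamma\max_{s'}u_{k-1}^\beta(s')+\beta^kM$. Hence $u_k^\beta\le O(\lambda^k)$.

**Step 2: near-monotonicity.** This step adapts an argument of Bellemare et al. (2016) to the sums $u_k^\beta$. Let $D_k=u_k^\beta-u_{k-1}^\beta$. Subtracting consecutive instances of (6) gives
$$D_{k+1}=\gamma PD_k+\sigma B_k-\sigma\beta^k\big[G^*+(1-\beta)(Q_0-V^*)\big],$$
where
$$B_k=g_{k+1}-(1-\beta)g_k-b_k+(1-\beta)F_k^\beta.$$
At a state of Player 1, take an action that is greedy at time $k$. Then $g_k=b_k=0$, so $B_k\ge0$. At a state of Player 2, take an action that is greedy at time $k+1$. Then $g_{k+1}=0$, so $B_k\le0$. In both cases $\sigma B_k\ge0$, and therefore
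$$\min_sD_{k+1}(s)\ge\gamma\min_sD_k(s)-\beta^k(M+\|G^*\|_\infty).$$
Hence $D_k\ge-O(\lambda^k)$.

**Step 3: from $\beta$ to $\alpha$.** The identity $\frac{1-\beta z}{1-\alpha z}=1+\frac{(\alpha-\beta)z}{1-\alpha z}$ of generating functions gives
$$u_k^\alpha=u_k^\beta+(\alpha-\beta)\sum_{i=1}^k\alpha^{i-1}u_{k-i}^\beta.$$
The same relation holds for increments. Its coefficients are nonnegative, so Steps 1 and 2 imply
$$u_k^\alpha\le O(\lambda^k),\qquad u_k^\alpha-u_{k-1}^\alpha\ge-O(\lambda^k).\tag{7}$$

**Step 4: a lower bound.** Let $\ell_k=\max\{0,-\min_su_k^\alpha(s)\}$. At a state of Player 1, (6) with $t=\alpha$ and an optimal action gives
$$u_{k+1}^\alpha(s)\ge-\gamma\ell_k-\alpha^{k+1}M.$$
For the other states, first note that (7) implies
$$x_k=(1-\alpha)u_k^\alpha+\alpha(u_k^\alpha-u_{k-1}^\alpha)\ge-(1-\alpha)\ell_k-O(\lambda^k).$$
At a state of Player 2, (3) at an action that is greedy at time $k+1$ reads $x_{k+1}=\gamma Px_k+b_k+G^*\ge\gamma Px_k$. Thus
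$$u_{k+1}^\alpha(s)=\alpha u_k^\alpha(s)+x_{k+1}(s)\ge-\rho\ell_k-O(\lambda^k).$$
Together these give $\ell_{k+1}\le\rho\ell_k+O(\lambda^k)$, so $\ell_k\le O(\rho^k)$. With (7), we get $\|u_k^\alpha\|_\infty\le O(\rho^k)$. Part (a) follows from $x_k=u_k^\alpha-\alpha u_{k-1}^\alpha$. ∎

#### Part (b)

We state the construction for local rules, since Theorem 5 uses it too. A penalty $\varphi$ is the local rule with $v=\max$ and $\Phi(q)_a=\varphi(\max q-q(a))$.

Index $\mathbb R^3$ by the integers modulo 3, and let $E$ be the plane of vectors with sum zero. The shift $(Lx)_j=x_{j-1}$ rotates $E$ by one third of a turn. A *pattern* consists of a player, with sign $\sigma$ and rule $(v,\Phi)$, together with three rows $q_0,q_1,q_2\in\mathbb R^2$. For each of the two actions $a$, it defines a vector $h(a)\in\mathbb R^3$ by
$$h_j(a)=v(q_j)-q_j(a)-\Phi(q_{j-1})_a.$$
The pattern *fits* $f\in E$ if $\sigma\langle f,h(a)\rangle>0$ for both actions.

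**Lemma 2.** *Suppose that every nonzero $f\in E$ is fitted by some pattern. Then the conclusion of Theorem 3(b) holds for the two players' rules.*

*Proof.* Each pattern fits an open set, and the unit circle of $E$ is compact. So there are finitely many patterns and a $\delta>0$ such that every unit vector $f$ satisfies $\sigma\langle f,h(a)\rangle\ge\delta$, for both actions, under one of them. Shifting the rows of a pattern replaces $h(a)$ by $Lh(a)$, and we close our finite set under such shifts.

Let $B$ bound all the norms $\|h(a)\|_2$, and let $\bar h(a)$ be the orthogonal projection of $h(a)$ onto $E$. Put $R=B^2/\delta$ and $R'=\sqrt{R^2-B^2}<R$. For a unit vector $f$ and its pattern,
$$\|Rf-\sigma\bar h(a)\|_2^2\le R^2-2R\delta+B^2=R'^2.\tag{8}$$

Let $X\subset E$ be the vertex set of a regular $n$-gon of circumradius $R$ centered at the origin, where $3\mid n$ and $R\cos(\pi/n)>R'$. Then $LX=X$. Assign to each $x\in X$ a pattern satisfying (8) for $f=x/R$, and call its sign $\sigma_x$. By using shifted patterns at $x$, $Lx$ and $L^2x$, we ensure $\sigma_{Lx}=\sigma_x$. Put
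$$\theta=\frac{\gamma\nu}{1-\gamma(1-\nu)}\in(0,1).$$
Since $\theta\to1$ as $\gamma\to1$, every $\gamma$ close enough to one satisfies $\gamma\theta R\cos(\pi/n)\ge R'$.

*States.* For each $x\in X$, create two states, each labeled with a *signal* $\xi\in E$:

- $s_x$ has two actions, owner $\sigma_x$ and signal $x$.
- $s'_x$ has one action, owner $-\sigma_x$ and signal $\theta x$.

The signals of either player form an $L$-invariant set, so their convex hull contains the origin. The set contains $x$ or $\theta x$ for every $x\in X$, so the hull contains $\theta\operatorname{conv}X$. Hence, for either player and any $y\in E$ with $\|y\|_2\le R'$, some distribution $\mu$ on that player's states satisfies
$$\gamma\sum_{s'}\mu(s')\,L\xi(s')=y.\tag{9}$$

*Transitions and rewards.* For $(s_x,a)$, take $y=x-\sigma_x\bar h(a)$, which is allowed by (8). Mix the mover's distribution from (9) with the opponent's, using weights $1-\nu$ and $\nu$. The mixture again satisfies (9), and we take it as $P(\cdot|s_x,a)$. Set $r(s_x,a)=\bar h_j(a)-h_j(a)$, which does not depend on $j$.

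From $s'_x$, move with reward zero to $s'_{L^{-1}x}$ with probability $1-\nu$, and to $s_{L^{-1}x}$ with probability $\nu$. Every move now passes the turn with probability $\nu$.

*The orbit.* With $q_k$ the rows of the pattern of $x$, define
$$Q_k(s_x,a)=\sigma_xx_k+q_k(a)-v(q_k),\qquad Q_k(s'_x)=-\sigma_x\theta x_k.$$
Then $V_k(s)=\sigma(s)\xi_k(s)$ at every state. By (9), $(KV_{k-1})(s_x,a)=\sigma_xx_k-\bar h_k(a)$. The update of $Q_{k-1}$ at $(s_x,a)$ is therefore
$$\sigma_xx_k-h_k(a)-\Phi(q_{k-1})_a=Q_k(s_x,a).$$
At $s'_x$, the update is $-\sigma_x\gamma\big((1-\nu)\theta+\nu\big)x_k=Q_k(s'_x)$. So $(Q_k)$ is an orbit. Its values are nonconstant because the signals are nonzero and have sum zero. ∎

It remains to check the hypothesis of Lemma 2 for a pair that is not separated. Fix a nonzero $f\in E$. Call an index $j$

- *good for Player 1* if $f_jg-f_{j+1}\varphi_1(g)>0$ for some $g>0$;
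- *good for Player 2* if $f_jg-f_{j+1}\varphi_2(g)<0$ for some $g>0$.

If $j$ were good for neither player, then
$$f_{j+1}\varphi_2(g)\le f_jg\le f_{j+1}\varphi_1(g)\qquad\text{for all }g>0.$$
If $f_{j+1}\ne0$, the line of slope $f_j/f_{j+1}$ would separate the pair. If $f_{j+1}=0$, then $f_j=0$, and so $f=0$. Both cases are impossible.

So each of the three indices is good for some player, and two distinct indices $j_0,j_1$ are good for the same player $i$. Let $g^{(0)},g^{(1)}$ be their witnesses. For $a\in\{0,1\}$, put $q_j(a)=-g^{(a)}$ if $j=j_a$, and $q_j(a)=0$ otherwise. Every row has maximum zero, and
$$\langle f,h(a)\rangle=f_{j_a}g^{(a)}-f_{j_a+1}\varphi_i(g^{(a)}).$$
This pattern fits $f$, which proves (b).

Exchanging the players leaves $K$ unchanged, so (a) covers every separated admissible pair. Together, (a) and (b) give the stated equivalence. ∎

### A.4 Proof of Theorem 4

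Theorem 1 shows that property 1 implies property 2, which contains properties 3 and 4. Now let $\varphi$ be nonlinear, so that $(\varphi,\varphi)$ is not separated. Given $\nu_0>0$, choose $\nu\in(0,1/2)$ with $\nu/(1-2\nu)\le\nu_0$. Theorem 3(b) provides a game with data $(r,K,\gamma)$ and an orbit $(\hat Q_k)$ of period three with nonconstant values. This already refutes property 3.

**Starting from zero.** Fix a small $\eta>0$. Add an absorbing state with reward zero. For each original pair $(s,a)$, add a one-action state $t(s,a)$ with the same owner as $s$. It leads to the absorbing state and has reward
$$\big(r(s,a)-\hat Q_1(s,a)\big)/\eta.$$
Raise the discount to $\gamma+\eta<1$. Let $(s,a)$ lead to $t(s,a)$ with probability $\eta/(\gamma+\eta)$, and follow its old transition law otherwise. Replace its reward by $\hat Q_1(s,a)$.

Starting from $Q_0=0$, the first iterate equals $\hat Q_1$ on the original states. For $k\ge1$, the state $t(s,a)$ contributes exactly $r(s,a)-\hat Q_1(s,a)$ to the backup. Hence $Q_k=\hat Q_k$ on the original states for all $k\ge1$, and the other entries are constant.

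**The interpolated MDP.** Each row of $K$ has positive mass $\gamma(1-\nu)$ and negative mass $\gamma\nu$. Its sum is therefore $\gamma'=\gamma(1-2\nu)$. Take all the states above as representative states of an MDP with discount $\gamma'+\eta$, keeping the modified rewards.

For each original pair $(s,a)$, add a non-representative one-action state $y(s,a)$ that leads to the absorbing state, with weights
$$\Gamma(y(s,a),\cdot)=K(s,a;\cdot)/\gamma'.$$
Let $(s,a)$ lead to $t(s,a)$ with probability $\eta/(\gamma'+\eta)$, and to $y(s,a)$ otherwise. On the original pairs, the interpolated backup equals that of the modified game. So the iterates from zero are the same.

The weights sum to one and have negative mass $\nu/(1-2\nu)\le\nu_0$. The interpolation is stable for small $\eta$, because
$$(\gamma'+\eta)\|\Gamma\|_\infty=\gamma+\frac{\eta}{1-2\nu}<1.$$
Let $\bar V$ be the value at the fixed point of the interpolated backup. It does not depend on the rewards of the states $y(s,a)$, so we may give each such state $y$ the reward $(\Gamma\bar V)(y)$. Then $\Gamma\bar V$ solves the Bellman optimality equation of the MDP at every state, so the interpolation is exact. This refutes property 4.

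**Suboptimal greedy actions.** Suppose that for every $k\ge1$, every state had an action that is both greedy and optimal. Such an action carries no penalty, so $V_{k+1}(s)\ge V^*(s)-\kappa\|e_k\|_\infty$, where $\kappa<1$ is the norm of the backup matrix. Penalties are nonnegative, so also $V_{k+1}(s)\le V^*(s)+\kappa\|e_k\|_\infty$. Then $V_k$ would converge, a contradiction. So at some time there is a state whose greedy actions are all suboptimal, and by periodicity this recurs in every period. ∎

### A.5 Proof of Theorem 5

**Necessity.** Up to a constant, each row has the form $(0,z)$. Put $\psi(z)=v(0,z)$ and $G(z)=(\psi(z),\psi(z)-z)$, and write $\Phi(z)$ for $\Phi(0,z)$. If the values always converge, Lemma 2 gives a nonzero $f\in E$ that no pattern fits. Define
$$C_j(z)=f_jG(z)-f_{j+1}\Phi(z)\in\mathbb R^2.$$
Let $t_j(z)$ and $n_j(z)$ be the difference and the sum of the two coordinates of $C_j(z)$.

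For the rows $(0,z_j)$, the vector $(\langle f,h(a)\rangle)_a$ equals $\sum_jC_j(z_j)$. The same rows are available to both players, so its coordinates are neither both positive nor both negative. Equivalently,
$$\Big|\sum_jn_j(z_j)\Big|\le\Big|\sum_jt_j(z_j)\Big|\qquad\text{for all }z_0,z_1,z_2.\tag{10}$$
Also $\sum_jC_j(z)=0$ for every $z$, since $f\in E$. Taking two of the arguments in (10) to be equal gives
$$|n_j(z)-n_j(z')|\le|t_j(z)-t_j(z')|.\tag{11}$$
So $n_j=N_j\circ t_j$ for a Lipschitz function $N_j$ on the interval $I_j=t_j(\mathbb R)$.

We claim that some $t_j$ is constant. Suppose not, and let $\Omega$ be the set of points of $I_0\times I_1\times I_2$ with sum zero. This set is convex and contains $(t_0(z),t_1(z),t_2(z))$ for every $z$, so it projects onto each $I_j$. For each $j$, pick a point of $\Omega$ whose $j$-th coordinate is interior to $I_j$. The average of these three points has all its coordinates interior. Hence $\Omega$ has nonempty interior in $E$.

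By (10), $N_0(y_0)+N_1(y_1)+N_2(-y_0-y_1)=0$ on $\Omega$. Taking a small difference in $y_0$ and another in $y_1$ shows that the second differences of $N_2$ vanish locally on the projection of the interior of $\Omega$. This projection is an interval dense in $I_2$, so by continuity $N_2$ is affine on $I_2$. The same holds for $N_0$ and $N_1$, and the equation forces a common slope $\lambda$.

Thus every $n_j-\lambda t_j$ is constant. The vectors $(f_j)_j$ and $(f_{j+1})_j$ are linearly independent, because they differ by a third of a turn. So $G$ is a linear combination of the $C_j$, and $2\psi(z)-z-\lambda z$ is constant. This makes $v$ affine, a contradiction, and proves the claim.

By (11), some $C_j$ is therefore constant. If $f_{j+1}=0$, then $f_j=0$ because $G$ is nonconstant, and so $f=0$. Hence $f_{j+1}\ne0$, and $\Phi=\alpha G+b$ with $\alpha=f_j/f_{j+1}$ and $b$ constant.

By linear independence, some index $i$ has $f_i-\alpha f_{i+1}\ne0$. For this index, (11) says that $2\psi(z)-z$ is 1-Lipschitz. So all difference quotients of $\psi$ lie in $[0,1]$, which means that $v$ is nondecreasing.

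**Sufficiency.** Absorb $b$ into the reward, and let $v$ be the identity at states with one action. Put $W_k=\sum_{j=0}^k\alpha^{k-j}V_j$ and $S_k=Q_k+\alpha W_{k-1}$. Then $v(S_k)=W_k$ and $S_{k+1}=r+KV_k+\alpha S_k$, so
$$W_{k+1}=v\Big(\frac{1-\alpha^{k+1}}{1-\alpha}\,r+KW_k+\alpha^{k+1}Q_0\Big).$$
A nondecreasing map that commutes with adding constants is nonexpansive in the maximum norm. Thus $W_k$ follows the contraction $W\mapsto v\big(r/(1-\alpha)+KW\big)$ up to an error of order $|\alpha|^k$, and it converges. So does $V_k=W_k-\alpha W_{k-1}$. ∎
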